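# All facets of the mixing set with a free continuous variable and tree-structured capacities

Claude

*Autonomous unpublished manuscript*

## Model:

$$X=\{(s,x)\in\mathbb R\times\mathbb Z^n:\ s+a_ix_i\ge b_i,\ \forall i\in N\}$$

Here $N=\{1,\dots,n\}$, the capacities $a_i$ are positive integers, not necessarily distinct, and $b_i\in\mathbb Z$. Rational data can be scaled to this form. The variables have no bounds.

**Notation:** Write $P=\operatorname{conv}(X)$ and

$$g_{ij}=\gcd(a_i,a_j),\qquad g_K=\gcd(a_i:i\in K),\qquad A_K=\operatorname{lcm}(a_i:i\in K).$$

Intervals such as $(p,q]$ are intervals of integers. A set $C\subseteq\mathbb Z$ is *$d$-periodic* if $C+d=C$. Its counting function is $\mu_C(t)=|C\cap(0,t]|$ for $t\ge0$ and $\mu_C(t)=-|C\cap(t,0]|$ for $t<0$.

The capacities are *tree-structured* if

$$\text{for all distinct } i,j,k,\text{ at least two of } g_{ij},\ g_{ik},\ g_{jk}\text{ are equal.}\tag{T}$$

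Condition (T) holds when the capacities take two values, when they form a divisibility chain, and when they are pairwise coprime. It allows arbitrarily many capacities, none dividing another, with common factors on many levels. A small instance is $12,18,50,70$.

**Result and earlier work:** Günlük and Pochet (2001) described the mixing polyhedron with one capacity. Agra and Constantino [1] (see also [2]) described $P$ for two capacities, using circuits in a bipartite graph.

For divisible capacities, with $s\ge0$, Constantino, Miller and Van Vyve (2010) described the case of two values. Zhao and de Farias (2008) gave a polynomial optimization algorithm for any number of values. Conforti, Di Summa and Wolsey (2008) and Conforti and Zambelli (2009) gave compact extended formulations. With unrestricted capacities, optimization over mixing sets is NP-hard (Eisenbrand and Rothvoß, 2009). I know of no earlier explicit description of $P$ for arbitrarily many capacities that do not divide one another.

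This paper extends the theorem of [1] from two capacities to all capacities satisfying (T).

- Under (T), the facets of $P$ are exactly the *nested-circuit inequalities* (Theorem 2). They can be separated with $O(n^2\log n)$ arithmetic operations after a gcd preprocessing, and $P$ has a compact extended formulation (Theorem 1).
- These inequalities belong to a family, the *tiling inequalities*, that is valid for all capacities. This family describes $P$ for every $b$ if and only if (T) holds (Theorem 3).
- If one extra row is allowed to violate (T), optimization becomes NP-hard (Proposition 3).

The circuits are those of [1], used here at every node of a tree. Tilings are the exact covering systems of number theory, and those produced by the tree are natural systems in the sense of Porubský (1974). Lemma 1 is the usual passage from an ultrametric to a tree.

**Valid inequalities:** The convex hull of a mixed integer linear set with rational data is a polyhedron (Meyer, 1974). The recession cone of $P$ contains $\mathbb R^{n+1}_+$ and the line spanned by $(1,-1/a_1,\dots,-1/a_n)$. Hence $P$ is full-dimensional, and a valid inequality $\gamma s+\sum v_ix_i\ge\alpha$ with $(\gamma,v)\neq0$ has $v\ge0$ and $\gamma=\sum v_i/a_i>0$. We always scale to $\gamma=1$.

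A *tiling* is a partition of $\mathbb Z$ into possibly empty sets $C_1,\dots,C_n$, where $C_i$ is $a_i$-periodic. Its **tiling inequality** is

$$s+\sum_{i\in N}\mu_{C_i}(a_i)\,x_i\ \ge\ \sum_{i\in N}\mu_{C_i}(b_i).\tag{1}$$

It is valid for any capacities. Indeed, for $(s,x)\in X$ and $t=\lfloor s\rfloor$,

$$\mu_{C_i}(t)+\mu_{C_i}(a_i)x_i=\mu_{C_i}(t+a_ix_i)\ge\mu_{C_i}(b_i).$$

Summing over $i$ and using $\sum_i\mu_{C_i}(t)=t\le s$ gives (1).

**Lemma 1:** *Assume (T). Every $K\subseteq N$ with $|K|\ge2$ has a partition into nonempty sets $L,R$ with $g_{kj}=g_K$ for all $k\in L$, $j\in R$. For such a partition, $\gcd(A_L,A_R)=g_K$.*

*Proof.* If two of the three pairwise gcds of a triple are equal, their common value divides the third. Fix $i\in K$. By (T), the numbers $g_{ij}$, $j\in K\setminus\{i\}$, therefore form a divisibility chain. Its least member divides every capacity in $K$, so it equals $g_K$.

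Put $R=\{j\in K\setminus\{i\}:g_{ij}=g_K\}$ and $L=K\setminus R$. Let $k\in L\setminus\{i\}$ and $j\in R$. Then $g_{ik}$ is a proper multiple of $g_{ij}$. We cannot have $g_{kj}=g_{ik}$, since $g_{ik}$ would then divide $g_{ij}$. So (T) gives $g_{kj}=g_{ij}=g_K$. The last claim follows by comparing the exponents of each prime. ∎

Under (T), split $N$ repeatedly in this way and fix the resulting binary tree. Its root is $N$, and its leaves $\{i\}$ are written $i$. For an inner node $K$, the letters $L,R$ denote its children and $M$ denotes either child. Note that $g_K$ divides $g_M$.

Call $\psi:\mathbb Z\to\mathbb R$ *$d$-regular with slope $w$* if it is nondecreasing and $\psi(t+d)=\psi(t)+wd$ for all $t$. Such a function is also regular for each multiple of $d$. If two regular functions satisfy $\varphi\le\psi$, their slopes agree, as one sees by letting $t\to\pm\infty$. With $\Delta\psi(t)=\psi(t)-\psi(t-1)$, a $d$-regular function satisfies

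$$\psi(u)=\psi(0)+\sum_{t\in(-d,0]}\Delta\psi(t)\Big\lfloor\frac{u-t}{d}\Big\rfloor,\tag{2}$$

because the two sides agree at $u=0$ and have the same increments.

**Lemma 2:** *Let $g=\gcd(A_L,A_R)$. Suppose that $\varphi_L$ is $A_L$-regular, $\varphi_R$ is $A_R$-regular, $\psi$ is $g$-regular, and $\varphi_L+\varphi_R\le\psi$. Then $\psi=\psi_L+\psi_R$ for some $g$-regular functions $\psi_L\ge\varphi_L$ and $\psi_R\ge\varphi_R$.*

*Proof.* The slopes $w_L,w_R$ of $\varphi_L,\varphi_R$ add up to the slope of $\psi$. For $M=L,R$ let

$$\Phi_M(t)=\max_{k\in\mathbb Z}\{\varphi_M(t+kg)-w_Mkg\}.$$

The expression in braces has period $A_M/g$ in $k$, so the maximum exists. The function $\Phi_M$ is $g$-regular and $\Phi_M\ge\varphi_M$. The periods $A_L/g$ and $A_R/g$ are coprime, so by the Chinese remainder theorem a single $k$ attains both maxima. Therefore

$$\Phi_L(t)+\Phi_R(t)\le\psi(t+kg)-(w_L+w_R)kg=\psi(t).$$

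Define

$$\psi_R(t)=\inf_{u\ge t}\{\psi(u)-\Phi_L(u)\},\qquad \psi_L=\psi-\psi_R .$$

For $u\ge t$ we have $\psi(u)-\Phi_L(u)\ge\Phi_R(u)\ge\Phi_R(t)$. Thus $\psi_R$ is finite and $\psi_R\ge\Phi_R$. It is $g$-regular by construction. Taking $u=t$ gives $\psi_L\ge\Phi_L$. Finally,

$$\psi_L(t)=\max\{\Phi_L(t),\ \psi(t)-\psi_R(t+1)\},$$

and both entries are at most $\psi_L(t+1)$. So $\psi_L$ is nondecreasing, and hence $g$-regular. ∎

**Proposition 1:** *Assume (T). Then $s+\sum_i v_ix_i\ge\alpha$ holds on $X$ exactly when there are functions $\psi_K$, one for each node of the tree, with*

$$\psi_N(t)=t,\qquad \psi_K=\psi_L+\psi_R\ \text{ and }\ \psi_L,\psi_R\ \ g_K\text{-regular at each inner node }K,\tag{3}$$

$$v_i=\psi_i(a_i)-\psi_i(0),\quad i\in N,\tag{4}$$

$$\alpha\le\sum_{i\in N}\psi_i(b_i).\tag{5}$$

*Proof.* Sufficiency is proved like the validity of (1), with $\psi_i$ in place of $\mu_{C_i}$.

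For necessity put $\varphi_i(t)=\alpha/n+v_i\lfloor(t-b_i)/a_i\rfloor$ and $\varphi_K=\sum_{i\in K}\varphi_i$. Since $v\ge0$, the function $\varphi_K$ is $A_K$-regular. Validity at $s=t$, $x_i=\lceil(b_i-t)/a_i\rceil$ says that $\varphi_N(t)\le t$.

Apply Lemma 2 from the root downwards. This gives functions satisfying (3) with $\psi_K\ge\varphi_K$. At a leaf, equality of slopes gives (4), and $\psi_i(b_i)\ge\varphi_i(b_i)=\alpha/n$ gives (5). ∎

**Separation:** Assume (T). A *staircase of period $d$* is a nondecreasing function $U:\mathbb Z\to\mathbb R$ with $U(t+d)=U(t)+1$. Its *jump set* is $\{t:U(t+1)>U(t)\}$. For $x\in\mathbb R^n$ define, from the leaves upwards,

$$U_i(t)=x_i+\Big\lceil\frac{t-b_i}{a_i}\Big\rceil,\qquad Z_M(t)=\sum_{l=0}^{g_M/g_K-1}U_M(t-lg_K),\qquad U_K=\min\{Z_L,Z_R\},\tag{6}$$

and put

$$H(x)=\sum_{t\in(-g_N,0]}U_N(t).$$

By induction, $Z_L$, $Z_R$ and $U_K$ are staircases of period $g_K$. The jump set of $U_i$ is $b_i+a_i\mathbb Z$. The jump of $Z_M$ at $t$ is the sum of the jumps of $U_M$ over the classes modulo $g_M$ contained in $t+g_K\mathbb Z$. So if $U_M$ has jump set $J$, then $Z_M$ has jump set $J+g_K\mathbb Z$.

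A *selection* $D$ assigns to each inner node $K$ a partition of $\mathbb Z$ into two possibly empty $g_K$-periodic sets $D_L,D_R$. Put $C_N=\mathbb Z$ and $C_M=C_K\cap D_M$. Then $C_M$ is $g_K$-periodic, the functions $\psi_K=\mu_{C_K}$ satisfy (3), and the leaf sets $C_i$ form a tiling. Write its inequality (1) as $s+H^D(x)\ge0$.

Call $D$ *optimal at $x$* if $Z_M=U_K$ on $D_M$ for every inner node $K$ and both children $M$. An optimal selection always exists, since $Z_L-Z_R$ has period $g_K$.

**Theorem 1:** *Assume (T). Then $H=\min_DH^D$, the minimum at $x$ is attained by each selection optimal at $x$, and*

$$P=\{(s,x):s+H(x)\ge0\}.$$

*Given the tree and the numbers $g_K$, one can decide whether a point is in $P$, and find a violated tiling inequality if it is not, with $O(n^2\log n)$ arithmetic operations, roundings included. Moreover, $P$ has an extended formulation with $O(n^2)$ variables and constraints.*

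*Proof.* Fix $x$ and functions satisfying (3), and define $v$ by (4). Let

$$E_K=\sum_{t\in(-g_K,0]}\Delta\psi_K(t)\,U_K(t)-\psi_K(0).$$

Then $E_N=H(x)$, and (2) gives $E_i=v_ix_i-\psi_i(b_i)$. Since $\Delta\psi_M$ has period $g_K$,

$$E_M=\sum_{t\in(-g_K,0]}\Delta\psi_M(t)\,Z_M(t)-\psi_M(0).$$

Consequently

$$E_L+E_R-E_K=\sum_{M=L,R}\ \sum_{t\in(-g_K,0]}\Delta\psi_M(t)\,\big(Z_M(t)-U_K(t)\big)\ge0.$$

Summing over the inner nodes gives

$$H(x)\le\sum_{i\in N}\big(v_ix_i-\psi_i(b_i)\big).\tag{7}$$

For a selection $D$, this reads $H(x)\le H^D(x)$. Equality holds if $D$ is optimal at $x$, since $\Delta\psi_M$ vanishes outside $D_M$. So $H=\min_DH^D$, and $s+H(x)\ge0$ on $P$.

Conversely, Proposition 1 and (7) show that $s+\sum v_ix_i-\alpha\ge s+H(x)$ for every valid inequality. Hence $s+H(x)\ge0$ implies $(s,x)\in P$.

*Algorithm.* The minimum of two staircases can jump only where one of them does. So the jumps of $U_K$ lie in $\Gamma_K=\{b_i:i\in K\}+g_K\mathbb Z$, and we can store $U_K$ as

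$$c_K+\sum_{i\in K}p_{Ki}\Big\lceil\frac{t-b_i}{g_K}\Big\rceil,\qquad p_{Ki}\ge0,\quad\sum_{i\in K}p_{Ki}=1.\tag{8}$$

By Hermite's identity $\sum_{l=0}^{m-1}\lceil y-l/m\rceil=\lceil my\rceil$, the value $Z_M(t)$ is

$$\frac{g_M}{g_K}\,c_M+\sum_{i\in M}p_{Mi}\Big\lceil\frac{t-b_i}{g_K}\Big\rceil.\tag{9}$$

Both $Z_L$ and $Z_R$ are constant on each interval $(r,r']$ between consecutive points of $\Gamma_K$. Sort the residues $b_i\bmod g_K$, $i\in K$. One sweep then produces $U_K$ in the form (8), together with $D_L=\{t:Z_L(t)\le Z_R(t)\}$ and its complement $D_R$, as unions of these intervals.

Next go down the tree, with $\psi_K=\mu_{C_K}$. The increments of $\psi_M$ equal those of $\psi_K$ on $D_M$ and vanish elsewhere. By regularity, the values $\psi_K(0)=0$, $\psi_K(g_K)$ and $\psi_K(b_i)$, $i\in K$, determine $\psi_K$ on $\Gamma_K$. A second sweep therefore gives $\psi_M(g_M)$ and $\psi_M(b_i)$, $i\in M$. At the leaves these numbers give the inequality (1) of an optimal selection.

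Each of the $n-1$ inner nodes costs $O(n\log n)$ operations.

*Extended formulation.* Treat all $c_K$ and $p_{Ki}$ as variables, subject to the conditions in (8), and let $Y_K(t)$ be the expression in (8). Impose:

- $c_i=x_i$ at each leaf;
- $Y_K(b_j)$ is at most the expression (9) at $t=b_j$, for each inner node $K$, each $j\in K$ and both children $M$;
- $s+g_Nc_N-\sum_ip_{Ni}b_i\ge0$.

By Hermite's identity, the last constraint says $s+\sum_{t\in(-g_N,0]}Y_N(t)\ge0$. The second group of inequalities extends to all $t$, because both sides are staircases of period $g_K$ with jumps in $\Gamma_K$. By induction $Y_K\le U_K$, and the choice $Y_K=U_K$ satisfies the first two groups. The projection is therefore $\{(s,x):s+H(x)\ge0\}$. ∎

**Circuits:** We now determine which selections give facets. Working upwards, attach to each node $K$ a nonempty $g_K$-periodic set $J_K$, starting from $J_i=b_i+a_i\mathbb Z$. At an inner node put

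$$B_L=J_L+g_K\mathbb Z,\qquad B_R=J_R+g_K\mathbb Z.$$

Let $G_K$ be the complete bipartite digraph whose two sides are copies of the residue classes modulo $g_K$ in $B_L$ and in $B_R$. The weight of an arc $(p,q)$ is the number in $\{1,\dots,g_K\}$ congruent to $q-p$. A circuit of length $g_K$ amounts to integers

$$t_0<t_1<\dots<t_{2k}=t_0+g_K,\qquad t_h\in B_L\ (h\text{ odd}),\quad t_h\in B_R\ (h\text{ even}).$$

At $K$, make one of the following choices:

- a *trivial* choice, $D_L=\mathbb Z$ or $D_L=\emptyset$;
- a circuit of length $g_K$, with $D_L=\bigcup_{h\text{ odd}}(t_{h-1},t_h]+g_K\mathbb Z$.

Then put $D_R=\mathbb Z\setminus D_L$ and

$$J_K=(B_L\cap D_L)\cup(B_R\cap D_R).$$

These choices give exactly the $g_K$-periodic partitions satisfying

$$t\in D_M,\ \ t+1\notin D_M\quad\Longrightarrow\quad t\in B_M\qquad(M=L,R).\tag{10}$$

In particular, $t$ and $t+1$ can lie in different parts only if $t\in J_K$. The inequality (1) of a selection built in this way is a **nested-circuit inequality**.

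With two capacities, the root can be split into the two capacity classes. The circuits at the root are then circuits of the graph in [1], with the arcs reversed.

**Theorem 2:** *Assume (T). For every $b\in\mathbb Z^n$, an inequality defines a facet of $P$ if and only if it is a positive multiple of a nested-circuit inequality.*

*Proof.* By Theorem 1, $P$ is the epigraph of the convex piecewise linear function $-H$. Its facets are thus given by the inequalities $s+h(x)\ge0$ where $h$ is affine and agrees with $H$ on a nonempty open set.

Call $D$ *strictly optimal at $x$* if, at every inner node, $Z_L<Z_R$ on $D_L$ and $Z_R<Z_L$ on $D_R$. By periodicity these are finitely many strict inequalities between continuous functions of $x$. They persist near $x$, so $H=H^D$ near $x$.

*Every facet is of the stated form.* Suppose $H=h$ on a nonempty open set $\Omega$. Each $Z_M(t)$ is the minimum of finitely many affine functions of $(x_i)_{i\in M}$, each with nonnegative coefficients that are not all zero. Since $L\cap R=\emptyset$, the points $x$ at which $Z_L(t)=Z_R(t)$ for some inner node and some $t$ lie in finitely many hyperplanes.

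Choose $x\in\Omega$ outside these hyperplanes. Some selection $D$ is strictly optimal at $x$, and so $h=H^D$. We show, from the leaves upwards, that (10) holds and that $U_K$ has jump set $J_K$.

By induction, $Z_M$ has jump set $B_M$. If $t$ and $t+1$ both lie in $D_M$, then $U_K$ jumps at $t$ exactly when $t\in B_M$. If $t\in D_L$ and $t+1\in D_R$, then

$$U_K(t)=Z_L(t)<Z_R(t)\le Z_R(t+1)=U_K(t+1)<Z_L(t+1).$$

So $t\in B_L$ and $U_K$ jumps at $t$. The remaining case is symmetric. Hence $D$ gives a nested-circuit inequality.

*Every nested-circuit inequality defines a facet.* Let $D$ satisfy (10) at all inner nodes. It suffices to find a point at which $D$ is strictly optimal. Such a point is given by the following claim, applied at the root to any staircase with period $g_N$ and jump set $J_N$.

*Claim. If $V$ is a staircase with period $g_K$ and jump set $J_K$, there is $(x_i)_{i\in K}$ for which $U_K=V$ and the strict inequalities hold at all inner nodes contained in $K$.*

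At a leaf take $x_i=V(b_i)$. Now let $K$ be an inner node. We first construct a staircase $V_L$ with period $g_K$ and jump set $B_L$ such that

$$V_L=V\text{ on }D_L,\qquad V_L>V\text{ on }D_R.\tag{11}$$

Let $\rho(u)=u-\max\{t\in J_K:t<u\}$, so that $1\le\rho(u)\le g_K$. Choose $\varepsilon>0$ with $\varepsilon g_K$ smaller than every jump of $V$. For $u\in B_L$ put

$$f(u)=\begin{cases}V(u)&\text{if }u\in D_L,\\ V(u)+\varepsilon\rho(u)&\text{if }u\in D_R.\end{cases}$$

Then $f(u+g_K)=f(u)+1$. Also, $f$ is strictly increasing. To see this, let $u<u'$ in $B_L$.

- If $V(u)<V(u')$, then $f(u)<f(u')$ by the choice of $\varepsilon$.
- Otherwise $[u,u')$ misses $J_K$. Then $u\in B_L\setminus J_K\subseteq D_R$, and $u'\in D_R$ by (10). Since $\rho(u')=\rho(u)+u'-u$, again $f(u)<f(u')$.

Let $t^+=\min\{u\in B_L:u\ge t\}$ and $V_L(t)=f(t^+)$. This is a staircase with period $g_K$ and jump set $B_L$. There are three cases in checking (11).

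- If $t\in D_L$, then $[t,t^+]\subseteq D_L$ by (10), and $[t,t^+)$ misses $J_K$. So $V_L(t)=V(t^+)=V(t)$.
- If $t,t^+\in D_R$, then $V_L(t)>V(t^+)\ge V(t)$.
- If $t\in D_R$ and $t^+\in D_L$, then $[t,t^+)$ meets $J_K$ by (10). So $V_L(t)=V(t^+)>V(t)$.

Next, divide the jump of $V_L$ at each class modulo $g_K$ in $B_L$ equally among the classes modulo $g_L$ in $J_L$ that it contains. There is at least one such class, since $B_L=J_L+g_K\mathbb Z$. These jumps define, up to an additive constant, a staircase $W_L$ with period $g_L$ and jump set $J_L$. The sum $\sum_{l=0}^{g_L/g_K-1}W_L(t-lg_K)$ has the same jumps as $V_L$. Choose the constant so that it equals $V_L$.

The induction hypothesis, applied to $W_L$, gives $(x_i)_{i\in L}$ with $Z_L=V_L$. Do the same for $R$, whose variables are disjoint from those of $L$. By (11) and its counterpart for $R$, we get $U_K=V$ and the strict inequalities at $K$. ∎

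In particular, under (T) every facet inequality scaled to $\gamma=1$ has integer coefficients and an integer right-hand side. Different selections may give the same inequality.

**Example 1.** Let $X$ be given by

$$s+12x_1\ge3,\qquad s+18x_2\ge7,\qquad s+50x_3\ge4,\qquad s+70x_4\ge20.$$

The root has gcd $2$. Its children $\{1,2\}$ and $\{3,4\}$ have gcds $6$ and $10$. Whatever is chosen below it, each inner node has exactly one circuit:

| node | circuit | $D_L$ |
|---|---|---|
| $\{1,2\}$ | $1<3<7$ | $\{2,3\}+6\mathbb Z$ |
| $\{3,4\}$ | $0<4<10$ | $\{1,2,3,4\}+10\mathbb Z$ |
| $N$ | $0<1<2$ | $1+2\mathbb Z$ |

Choosing all three circuits gives the tiling

$$C_1=3+6\mathbb Z,\quad C_2=\{1,5\}+6\mathbb Z,\quad C_3=\{2,4\}+10\mathbb Z,\quad C_4=\{6,8,10\}+10\mathbb Z$$

and the facet

$$s+2x_1+6x_2+10x_3+21x_4\ge12.$$

In all, $P$ has fifteen facets. A trivial choice at the root gives the four original rows and

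$$s+4x_1+12x_2\ge7,\qquad s+20x_3+42x_4\ge16.$$

The circuit at the root gives the nine linear inequalities contained in

$$s+\min\{6x_1-2,\ 9x_2-4,\ 2x_1+6x_2-4\}+\min\{25x_3-2,\ 35x_4-10,\ 10x_3+21x_4-8\}\ge0.$$

**Necessity of (T):** The next result concerns all tilings, whether or not they come from a tree.

**Proposition 2:** *If (T) fails, there are $b\in\mathbb Z^n$ and a point outside $P$ that satisfies every tiling inequality.*

*Proof.* Take three capacities whose pairwise gcds are distinct, and let $d$ be the gcd of all three. The pairwise gcds divided by $d$ are distinct and pairwise coprime, so at least two of them exceed $1$. After renumbering, $g_{13}=dp$ and $g_{23}=dq$, with $2\le p<q$ coprime.

Let $b_3=d$ and $b_i=0$ for $i\ne3$. Consider the point

$$s^*=x_1^*=x_2^*=0,\qquad x_i^*=dq/a_i\quad(i\ge3).$$

If it were in $P$, it would be a convex combination of points of $X$ at which rows 1 and 2 are tight. At such points $s$ is a multiple of $a_1$ and $a_2$, hence of $dpq$. Since $dpq$ also divides $a_3$, the positive number $s+a_3x_3$ is at least $dpq$. But $s^*+a_3x_3^*=dq$. So the point is not in $P$.

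Now take any tiling. The density of $C_i$ in $\mathbb Z$ is $\mu_{C_i}(a_i)/a_i$. If $\delta$ is the density of $\mathbb Z\setminus(C_1\cup C_2)$, then (1) at our point reads

$$dq\,\delta\ge|C_3\cap(0,d]|.\tag{12}$$

For $i=1,2$, let $f_i(u)$ be the relative density of $C_i$ in $u+a_3\mathbb Z$. Then $f_1$ has period $dp$, $f_2$ has period $dq$, and $f_1+f_2\le1$.

Fix $t\in C_3\cap(0,d]$. Since $t+a_3\mathbb Z\subseteq C_3$, we have $f_1(t)=f_2(t)=0$. Let $m_i$ be the maximum of $f_i$ on $t+d\mathbb Z$. By the Chinese remainder theorem both maxima are attained at a common point, so $m_1+m_2\le1$. The mean of $f_1+f_2$ on $t+d\mathbb Z$ is therefore at most

$$(1-1/p)m_1+(1-1/q)m_2\le1-1/q.$$

So the class $t+d\mathbb Z$ contributes at least $1/(dq)$ to $\delta$. Different $t\in(0,d]$ give disjoint classes, which proves (12). ∎

The following reduction encodes subset sums by congruences, an idea that goes back to Manders and Adleman (1978).

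**Proposition 3:** *Linear optimization over $X$ is NP-hard on the instances in which (T) holds after one specified row is deleted.*

*Proof.* Consider a subset sum instance with positive integers $c_1,\dots,c_m$ and integer target $0\le\tau<Q$, where $Q=1+\sum c_j$. Let $p_j$ be the least power of the $j$-th prime exceeding $2mQ$. Put

$$A=\prod_jp_j,\qquad e_j=\lceil c_jp_j/Q\rceil,\qquad\beta_j=(e_jA/p_j)\bmod p_j.$$

Then $0\le e_j/p_j-c_j/Q<1/(2mQ)$. Hence $0<e_j<p_j$, and so $0<\beta_j<p_j$. Take the rows

$$s+p_jx_j\ge0,\quad s+p_jy_j\ge\beta_j\quad(1\le j\le m),\qquad s+Ax_0\ge\lceil A\tau/Q\rceil.$$

Without the last row, any two capacities are equal or coprime, so (T) holds.

Let $F_j=s+(p_j-\beta_j)x_j+\beta_jy_j-\beta_j$. If $z,z'$ are the slacks of the two rows of capacity $p_j$, then

$$p_jF_j=(p_j-\beta_j)z+\beta_jz'-\beta_j(p_j-\beta_j).$$

Since $z-z'\equiv\beta_j\pmod{p_j}$, either $z\ge z'+\beta_j$ or $z'\ge z+p_j-\beta_j$. So $F_j\ge0$, and $F_j=0$ is attainable exactly when $s\equiv0$ or $s\equiv\beta_j\pmod{p_j}$.

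Thus all $F_j$ can vanish exactly when $s\equiv\sum_{j\in S}e_jA/p_j\pmod A$ for some $S\subseteq\{1,\dots,m\}$. For such $s$,

$$\frac{s+Ax_0}{A}=\frac{k+\theta}{Q},\qquad 0\le\theta<\tfrac12,$$

where $k$ runs through the integers congruent to $\sum_{j\in S}c_j$ modulo $Q$ as $x_0$ varies. The last row holds if and only if $k\ge\tau$.

Now minimize $s+Ax_0+A\sum_jF_j$. We may take $s$ integer, since rounding it down keeps feasibility and does not increase the objective. Then each $F_j$ is a nonnegative integer. A value below $A(\tau+1)/Q\le A$ forces all $F_j=0$ and $k=\tau$. Such a value is therefore attained if and only if $\sum_{j\in S}c_j=\tau$ for some $S$. All data have polynomial size. ∎

Theorems 1 and 2 and Proposition 2 give the main result.

**Theorem 3:** *Let $a_1,\dots,a_n$ be positive integers. The tiling inequalities describe $P$ for every $b\in\mathbb Z^n$ if and only if (T) holds. In that case the facet-defining inequalities of $P$ are, up to positive scaling, exactly the nested-circuit inequalities.*

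## References

[1] AGRA, A. and CONSTANTINO, M. *The polyhedral description of a mixed integer set*.

[2] Journal treatment of the two-capacity set of [1], Mathematical Programming, doi:10.1007/s10107-011-0448-0.

[3] CONFORTI, M., DI SUMMA, M. and WOLSEY, L. A. (2008) *The mixing set with divisible capacities*, IPCO 2008, LNCS 5035, pp 435–449.

[4] CONFORTI, M. and ZAMBELLI, G. (2009) *The mixing set with divisible capacities: a simple approach*, Operations Research Letters 37, pp 379–383.

[5] CONSTANTINO, M., MILLER, A. J. and VAN VYVE, M. (2010) *Mixing MIR inequalities with two divisible coefficients*, Mathematical Programming 123, pp 451–483.

[6] EISENBRAND, F. and ROTHVOSS, T. (2009) *New hardness results for Diophantine approximation*, APPROX 2009, LNCS 5687, pp 98–110.

[7] GÜNLÜK, O. and POCHET, Y. (2001) *Mixing mixed-integer inequalities*, Mathematical Programming 90, pp 429–457.

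[8] MANDERS, K. and ADLEMAN, L. (1978) *NP-complete decision problems for binary quadratics*, Journal of Computer and System Sciences 16, pp 168–184.

[9] MEYER, R. R. (1974) *On the existence of optimal solutions to integer and mixed-integer programming problems*, Mathematical Programming 7, pp 223–235.

[10] PORUBSKÝ, Š. (1974) *Natural exactly covering systems of congruences*, Czechoslovak Mathematical Journal 24, pp 598–606.

[11] ZHAO, M. and DE FARIAS, I. R. (2008) *The mixing-MIR set with divisible capacities*, Mathematical Programming 115, pp 73–103.
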